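# Empirical Bayes Gibbs sampling: sharp run lengths for smooth hierarchies

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Casella (2001) showed that the Gibbs estimate of a posterior density, computed at a consistently estimated hyperparameter, converges in $L^1$ as the number $p$ of groups grows, provided that the run length $M$ follows some unspecified sequence. We determine how long the run must be. We consider smooth hierarchies with compact, finite-dimensional hyperparameter spaces and an identifiable, nonsingular second stage, under a rank condition that holds at almost every true value in analytic models. The observed data need not identify the model. The hyperparameter estimate may converge to any value that is compatible with the data and satisfies the same rank condition.

For a chain started in equilibrium there are exactly four possibilities: one draw suffices; convergence holds if and only if $M/p\to\infty$; exponentially many draws are necessary and sufficient; or no run length works. In the second case the error has order $\min\{1,(p/M)^{1/2}\}$, up to the statistical error. When $M/p$ has a finite positive limit, we find the limiting error in that case exactly, in terms of a diffusion. We also give upper bounds for chains started at a point.

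*Keywords:* Consistency; Diffusion limit; Empirical Bayes; Gibbs sampler; Hierarchical models; Identifiability.

## 1. INTRODUCTION

A common way to fit a hierarchical model is to estimate its deepest hyperparameter and then run a Gibbs sampler at the estimate. This involves two approximations, one governed by the number $p$ of groups and the other by the number $M$ of sweeps. The main theorem of Casella (2001, Lemma A.1 and Theorem A.1) treats them together. It assumes a consistent estimate, an ergodic chain, and continuity and equicontinuity of the exact and simulated posteriors. It concludes that the $L^1$ error of the simulated posterior density tends to zero along some sequence $M_p$. As that paper points out, the argument establishes only that such a sequence exists.

For example, suppose that each of $p$ medical centers treats $n$ patients, that the success probabilities follow a beta$(a,b)$ distribution, and that $(a,b)$ has a smooth positive prior on a rectangle. For almost every true value the following holds (Section 4). If $n=2$, a single draw from the equilibrium chain estimates the posterior of a center consistently. If $n=1$, the data reveal only $a/(a+b)$, and the estimate is consistent if and only if $M/p\to\infty$. Both chains are ergodic, so ergodicity does not detect the difference.

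We show that, under the smoothness, compactness and rank assumptions of Section 2, these are two of only four behaviors. Which one occurs can be read from the set of parameter values that reproduce the distribution of the data. We obtain explicit run lengths, matching lower bounds for a chain in equilibrium, and the exact error on the critical scale $M\asymp p$. We assume neither equicontinuity of the simulated posterior nor a mixing rate, and the hyperparameter estimate need not converge to the truth.

Several lines of work are close to ours. Doss and Park (2018) prove limit theorems for Markov chain estimates uniformly in the hyperparameter, with the data fixed. Petrone *et al.* (2014) and Rizzelli *et al.* (2024) compare exact empirical Bayes and Bayes posteriors, without simulation error. Kamatani (2014) shows that any $M\to\infty$ suffices for data augmentation in regular models. Ascolani and Zanella (2024) obtain bounded mixing times from warm starts in hierarchical models, assuming identifiability and nonsingular information.

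Without identifiability, it is well known that the posterior approaches a conditional prior (Poirier, 1998; Gustafson, 2005) and that Gibbs samplers can behave poorly (Gelfand and Sahu, 1999). Kamatani (2011) formulated the question of the order of the required run length, and answered it through a diffusion limit for a one-parameter mixture. He also notes a linear order for a probit model. Beskos *et al.* (2018) prove a diffusion limit for random walk Metropolis on a flat ridge, and conjecture one for curved ridges. To our knowledge, neither the classification below nor the diffusion limit for a general Gibbs sampler on a curved ridge has been obtained before, even when the hyperparameter is known.

Section 2 states the two main theorems. Section 3 deals with starting values and unbounded parameter spaces, Section 4 gives an example of each behavior, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

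## 2. THE EMPIRICAL BAYES GIBBS SAMPLER

We work with the conditionally independent hierarchy

$$
X_i\sim f(x|\theta_i,\psi),\qquad \theta_i\sim\pi(\theta|\lambda,\psi)\quad(i=1,\dots,p),\qquad \lambda\sim g(\lambda|\psi).\tag{1}
$$

Here $\lambda$ lies in a compact convex polytope $\Lambda\subset\mathbb R^d$ with nonempty interior, and $\psi$ lies in a compact box $\Psi\subset\mathbb R^q$. The case $q=0$, in which nothing is estimated, is allowed. The variables $X_i$ and $\theta_i$ may be discrete or continuous. For $\eta=(\lambda,\psi)$, let $m(x|\eta)$ be the density of $X_i$ given $\eta$, and let $\pi_\eta(\theta|x)$ be the density of $\theta_i$ given $X_i=x$ and $\eta$.

Let $\psi_0$ be the true hyperparameter. We condition throughout on the realized value $\lambda_0$, so the $X_i$ are independent with density $m_0=m(\cdot|\lambda_0,\psi_0)$.

Given an estimate $\hat\psi\in\Psi$, one sweep draws each $\theta_i$ from $\pi_{\lambda,\hat\psi}(\cdot|x_i)$ and then draws $\lambda$ from its full conditional. The error in the posterior of the $k$th group, and its mean over the data and the chain, are

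$$
L_k=\int\Big|\frac1M\sum_{j=1}^M\pi_{\lambda^{(j)},\hat\psi}(\theta_k|x_k)-\pi(\theta_k|\mathbf x,\psi_0)\Big|\,d\theta_k,\qquad R_{p,M}=EL_k.\tag{2}
$$

This is the error in Casella's theorem, integrated over the whole space. The chain is *in equilibrium* if $\lambda^{(0)}\sim g(\lambda|\mathbf x,\hat\psi)$.

### 2.1 *Assumptions*

**(S)** The model is defined on a convex open neighborhood $O$ of $\Lambda\times\Psi$. On $O$, $g$ is positive and $C^1$, $m(x|\eta)$ is positive and $C^3$, and $\pi_\eta(\theta|x)$ is $C^1$, with a positivity set that does not depend on $\eta$. There is a function $B$ with $EB(X_1)^2<\infty$ that bounds the derivatives of orders one to three of $\log m(x|\eta)$ on $O$ and satisfies

$$
\int\sup_{\eta\in O}\big[\pi_\eta(\theta|x)\{1+|\nabla_\eta\log\pi_\eta(\theta|x)|^2\}\big]\,d\theta\le B(x).\tag{3}
$$

The *ridge* at $\psi$ is $F_\psi=\{\lambda\in\Lambda:m(\cdot|\lambda,\psi)=m_0\}$. Call $\psi$ *regular* if $F_\psi$ is nonempty and, for some $r\le d$, there is a $C^\infty$ map $\phi$ from a neighborhood of $F_\psi\times\{\psi\}$ to $\mathbb R^r$ that vanishes on $F_\psi\times\{\psi\}$ and has the following properties.

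* **(R1)** On this neighborhood, $m(\cdot|\lambda,\psi')$ depends only on $(\phi(\lambda,\psi'),\psi')$.
* **(R2)** At each $\xi\in F_\psi$, the derivative of $\phi(\cdot,\psi)$ along the smallest face of $\Lambda$ containing $\xi$ has rank $r$. At an interior point this face is $\Lambda$.
* **(R3)** At each $\xi\in F_\psi$, the information matrix $-E\nabla^2_\lambda\log m(X_1|\xi,\psi)$ has rank $r$.

Thus $\phi$ is the part of $\lambda$ that the data can see, and the ridge is a compact manifold of dimension $d-r$. An identified model with nonsingular information at an interior $\lambda_0$ has $\phi=\lambda-\lambda_0$. Regularity is the typical situation.

**PROPOSITION 1.** *Suppose that (S) holds at every true value and that $\int t(x)m(x|\eta)\,dx$ is real-analytic on $O$ for every bounded measurable $t$. Then $\psi_0$ is regular for Lebesgue almost every $(\lambda_0,\psi_0)$.*

Our condition on the estimate is the following.

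**(E)** The estimate $\hat\psi$ is symmetric in the observations and converges in probability to a value $\psi_*$, which may depend on $\lambda_0$. Both $\psi_*$ and $\psi_0$ are regular.

Write $F=F_{\psi_*}$ and $\pi_\xi=\pi_{\xi,\psi_*}$. We compare conditional densities through

$$
\|\pi-\pi'\|=E\int|\pi(\theta|X_1)-\pi'(\theta|X_1)|\,d\theta,
$$

and regard two of them as equal if this distance is zero.

**(C)** The $\pi_\xi$, $\xi\in F$, are distinct, and the quadratic form

$$
J_\xi(a)=E\int\{a\cdot\nabla_\lambda\log\pi_\xi(\theta|X_1)\}^2\,\pi_\xi(\theta|X_1)\,d\theta
$$

is positive for every nonzero $a$ tangent to $F$ at $\xi$.

The marginal density is constant on $F$, so in tangent directions $J$ is the Fisher information of the second-stage family $\pi(\theta|\lambda,\psi_*)$. Hence (C) holds whenever that family is identifiable in $\lambda$ with nonsingular information.

### 2.2 *The four types*

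Let $\nu$ be the probability measure on $F$ given by

$$
\nu(d\xi)\propto g(\xi|\psi_*)\det(\phi_\lambda\phi_\lambda^{T})^{-1/2}\,\sigma(d\xi),\tag{4}
$$

where $\phi_\lambda$ is the Jacobian in $\lambda$ and $\sigma$ is surface measure (counting measure if $r=d$). This is the prior conditioned on the ridge. Let $F_1,F_2,\dots$ be the finitely many connected components of $F$, and put

$$
\bar\pi=\int\pi_\xi\,\nu(d\xi),\qquad \bar\pi_l=\int\pi_\xi\,\nu(d\xi|F_l).
$$

Let $\pi^0$ be defined as $\bar\pi$ is, with $\psi_0$ in place of $\psi_*$. Exactly one of the following holds.

* **Type I.** $F$ is a single point and $\bar\pi=\pi^0$.
* **Type II.** $F$ is not a single point, and $\bar\pi_l=\pi^0$ for every $l$.
* **Type III.** $\bar\pi=\pi^0$, but $\bar\pi_l\ne\pi^0$ for some $l$.
* **Type IV.** $\bar\pi\ne\pi^0$.

If $\hat\psi$ is consistent, then type IV cannot occur, and every connected ridge of positive dimension has type II.

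The statistical error is measured by

$$
\delta_p=p^{-1/2}+E|\hat\psi-\psi_*|,
$$

which tends to zero. Positive constants $c$ and $C$ may depend on the model and on $\lambda_0,\psi_0,\psi_*$, but not on $p$, $M$ or $k$.

**THEOREM 1.** *Assume (S), (E) and (C), and let the chain be in equilibrium. For all sufficiently large $p$ the following hold.*

*(I) In type I, $R_{p,M}\le C\delta_p$ for every $M\ge1$.*

*(II) In type II, for every $M\ge1$,*

$$
c\min\{1,\sqrt{p/M}\}-C\delta_p\;\le\; R_{p,M}\;\le\; C\big(\sqrt{p/M}+\delta_p\big).\tag{5}
$$

*In particular, $R_{p,M_p}\to0$ if and only if $M_p/p\to\infty$.*

*(III) In type III, $R_{p,M}\ge c$ for $M\le e^{cp}$, and $R_{p,M}\le C\delta_p$ for $M\ge e^{Cp}$.*

*(IV) In type IV, $R_{p,M}\ge c$ for every $M$.*

### 2.3 *The critical scale*

When $r<d$, the form $J$ is a Riemannian metric on $F$. For $w\in C^1(F)$ put

$$
\mathcal D(w)=\int_F|dw|_J^2\,d\nu,\qquad |dw|^2_J=\sup_{a}\frac{dw(a)^2}{J_\xi(a)},\tag{6}
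$$

where the supremum is over nonzero tangent vectors. Let $(\xi_s)_{s\ge0}$ be the stationary diffusion associated with the closure of $\mathcal D$ in $L^2(\nu)$. It is the Langevin diffusion for $\nu$ in the metric $J$, reflected at the boundary of $F$.

**THEOREM 2.** *Assume (S), (E), (C) and $r<d$, and let the chain be in equilibrium. Given the data, the finite-dimensional distributions of $(\lambda^{(\lceil ps\rceil)})_{s\ge0}$ converge weakly, in probability, to those of $(\xi_s)$. If $M_p/p\to t\in(0,\infty)$, then*

$$
R_{p,M_p}\to E\,\Big\|\frac1t\int_0^t\pi_{\xi_s}\,ds-\pi^0\Big\|.\tag{7}
$$

No rate of convergence of $\hat\psi$ is needed. By (5), in type II the limit (7) lies between two positive multiples of $\min\{1,t^{-1/2}\}$.

## 3. IMPLEMENTATION

The lower bounds in Theorem 1 show that even a perfect burn-in does not shorten the run. For the upper bounds, equilibrium is not essential.

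**THEOREM 3.** *Assume (S), (E) and (C), and let $\lambda^{(0)}\in\Lambda$ be any function of the data. There is $\varepsilon_0>0$ such that the following hold, the bounds being for sufficiently large $p$.*

*(a) In types I and II,*

$$
R_{p,M}\le C(\sqrt{p/M}+\delta_p)+2P\{\operatorname{dist}(\lambda^{(0)},F)>\varepsilon_0\}.
$$

*(b) In type I, if $\operatorname{dist}(\lambda^{(0)},F)\to0$ in probability, then $R_{p,M_p}\to0$ for every sequence $M_p\ge1$.*

*(c) In types I–III, $R_{p,M}\le C\delta_p$ for $M\ge e^{Cp}$, whatever the start.*

*(d) Suppose that $\hat\psi\to\psi_*$ almost surely, and fix $k$. Then $L_k\to0$ almost surely in the situation of (c). The same holds in types I and II if $M_p/(p\log p)\to\infty$ and, almost surely, $\operatorname{dist}(\lambda^{(0)},F)\le\varepsilon_0$ for all large $p$.*

By the uniform law of large numbers, any $\lambda$ whose log likelihood at $\hat\psi$ is within $o(p)$ of the maximum approaches $F$ in probability. Such a point is therefore a suitable start in (a) and (b).

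The linear threshold persists without compactness if posterior mass does not escape.

**COROLLARY 1.** *Let $\Lambda$ be the union of polytopes $\Lambda_n\ni\lambda_0$, each in the interior of the next. Suppose that (S), (E) and (C) hold, with $\psi_*=\psi_0$, for the prior restricted to each $\Lambda_n$. Suppose also that $F$ is connected and is not a single point, and that*

$$
\lim_{n\to\infty}\limsup_{p\to\infty}E\int_{\Lambda\setminus\Lambda_n}\{g(\lambda|\mathbf X,\hat\psi)+g(\lambda|\mathbf X,\psi_0)\}\,d\lambda=0 .
$$

*Then, in equilibrium, $R_{p,M_p}\to0$ if and only if $M_p/p\to\infty$.*

## 4. PRACTICE

Let $X_i\sim\text{binomial}(n,\theta_i)$ and $\theta_i\sim\text{beta}(a,b)$. Let $\lambda=(a,b)$ lie in a closed rectangle inside $(0,\infty)^2$, with $\lambda_0$ interior, and let $g$ be positive and smooth. Conditions (S) and (C) hold, because $X_i$ has finite range and the beta family is a minimal exponential family.

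If $n\ge2$, the first two moments determine $(a,b)$, with nonsingular Jacobian. The model has type I, whatever the limit of $\hat\psi$.

If $n=1$, put $\mu_0=a_0/(a_0+b_0)$ and $\phi=a/(a+b)-\mu_0$. The ridge is a segment, and it is regular unless it meets a corner of the rectangle. In the coordinate $v=a+b$,

$$
\nu(dv)\propto v\,g(\mu_0v,(1-\mu_0)v\,|\,\psi_*)\,dv,
$$

$$
J=\mu_0^2(\log\Gamma)''(\mu_0v)+(1-\mu_0)^2(\log\Gamma)''((1-\mu_0)v)-(\log\Gamma)''(v).
$$

If $\psi_*=\psi_0$, the model has type II. In particular, the error stays away from zero along $M=p$ even when $\psi$ is known. The conclusion of Casella's Theorem A.1 must therefore be read along the sequence supplied by his Lemma A.1, and not as an unrestricted double limit.

In this example $\psi$ enters only through $g$. It cannot be estimated consistently, since $\lambda$ is drawn only once, and so the case $\psi_*\ne\psi_0$ matters. If $g(\lambda|\psi)\propto g_0(\lambda)h(a/(a+b),\psi)$, then $\nu$ does not depend on $\psi$ and the type is still II. If instead $g(\lambda|\psi)\propto e^{-\psi(a+b)}$, the $\nu$-average of the second-stage variance $\mu_0(1-\mu_0)/(v+1)$ is strictly increasing in $\psi$. Every $\psi_*\ne\psi_0$ then gives type IV.

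For type III, take $\theta_i\sim N(\lambda,1)$, $X_i\sim\text{Bernoulli}(e^{-\theta_i^2/2})$ and $\Lambda=[-1,1]$, with no $\psi$. The success probability is $2^{-1/2}e^{-\lambda^2/4}$. For $0<|\lambda_0|<1$ the ridge $\{-\lambda_0,\lambda_0\}$ is regular, with $\phi=\lambda^2-\lambda_0^2$, and its two points give different posteriors.

## 5. DISCUSSION

### 5.1 *Inference and computation*

The failure in type IV is statistical, since it persists under exact computation. In types II and III the exact empirical Bayes posterior is consistent and the difficulty lies in the sampler. In type II with $\delta_p=O(p^{-1/2})$, the risk has exact order $(p/M)^{1/2}$ throughout the range $p\le M=o(p^2)$. With the run length held fixed, adding groups does not remove this error. This supports the use of moves along the ridge, such as those of Wang, Han and Li (2026).

### 5.2 *Scope*

Our assumptions concern the model directly, and they demand more smoothness than Casella's abstract conditions. We do not cover singular ridges or infinite-dimensional $\lambda$. The constants are not uniform in the true value, and the lower bounds and Theorem 2 are proved only in equilibrium. As in Casella's theorem, the convergence of $\hat\psi$ is a hypothesis, and we do not analyze the algorithm that computes it.

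## APPENDIX A

We use three standard facts about functional inequalities; see Brascamp and Lieb (1976) and Bakry *et al.* (2014). A Poincaré inequality with constant $K$ is the bound $\operatorname{Var}w\le K\,E|\nabla w|^2$.

* A density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\ge aI$, has Poincaré constant at most $1/a$.
* A product measure has the larger of the Poincaré constants of its factors. Multiplying a density by a positive function $h$ increases the constant by a factor of at most $\sup h/\inf h$.
* A compact $n$-dimensional manifold with Lipschitz boundary, carrying a density bounded above and away from zero, satisfies a Poincaré inequality on each component. It also satisfies Nash's inequality $\|w\|_2^2\le s\|\nabla w\|_2^2+Cs^{-n/2}\|w\|_1^2$ for $0<s\le1$.

### A.1 *The posterior distribution of $\lambda$*

Near $\xi\in F$, the polytope is the product of a polyhedral cone and the direction space $E_\xi$ of the smallest face containing $\xi$. By (R2) and the implicit function theorem, $F$ is locally a smooth graph over a convex subset of $\mathbb R^{d-r}$ with nonempty interior. It is therefore a compact manifold with Lipschitz boundary.

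We obtain coordinates near $F$ by Ehresmann's construction. By (R2), near $(\xi,\psi_*)$ the derivative of $(\phi,\psi)$ has a smooth right inverse with values in $E_\xi\times\mathbb R^q$. Choose this neighborhood to avoid the bounding hyperplanes of $\Lambda$ that do not contain $\xi$. Patching the right inverses with a partition of unity lifts every constant vector field on $\mathbb R^{r+q}$ to a field tangent to all the bounding hyperplanes.

Follow the lift of $(z,\psi-\psi_*)$ for unit time from $(\xi,\psi_*)$, and call the endpoint $(\Xi(z,\xi,\psi),\psi)$. The flow preserves $\Lambda$ and can be reversed. Hence, for a small closed ball $Z\subset\mathbb R^r$ centered at zero and for $\psi$ close enough to $\psi_*$, the map $\Xi(\cdot,\cdot,\psi)$ is a diffeomorphism from $Z\times F$ onto a subset of $\Lambda$ that contains a fixed relative neighborhood of $F$. It is smooth in all its arguments, and

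$$
\phi(\Xi(z,\xi,\psi),\psi)=z,\qquad \Xi(0,\xi,\psi_*)=\xi .
$$

Write $\Pi$ for the posterior of $\lambda$ at $\hat\psi$, and $\Pi(u)$ for the mean of $u$ under it. Define the *tubes* $N_l=\Xi(Z\times F_l,\hat\psi)$, and let $N$ be their union.

**LEMMA A.1.** *For every sufficiently small $Z$ there are constants $\gamma,\varepsilon_0>0$, events $\Omega_p$ and variables $\Delta\ge p^{-1/2}+|\hat\psi-\psi_*|$, symmetric in the data, with $P(\Omega_p^c)+E\Delta\le C\delta_p$. On $\Omega_p$, for large $p$, we have $\sum_iB(x_i)\le Cp$ and the following.*

*(i) $\Pi(N^c)\le Ce^{-\gamma p}$.*

*(ii) A ball of radius $p^{-3}$ centered in $\Lambda$ has $\Pi$-mass at least $e^{-Cp}$. If its center is within $\varepsilon_0$ of $F$, the mass is at least $e^{-\gamma p/3}$.*

*(iii) There is a probability measure $\rho$ on $Z$ with Poincaré constant at most $C/p$ and $\int|z|\,d\rho\le C\Delta$. In the coordinates $(z,\xi)$ on $N$, the density of $\Pi$ with respect to $\rho\times\nu$ lies in $[c,C]$ and equals $1+O(|z|+\Delta)$.*

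*If $\hat\psi\to\psi_*$ almost surely, then almost surely $\Omega_p$ holds eventually and $\Delta\to0$.*

*Proof.* By (R1), the log likelihood at $(\Xi(z,\xi,\psi),\psi)$ is a function $\ell(z,\psi)$ that does not involve $\xi$. Let $K(\lambda)$ be the Kullback–Leibler divergence $E\log\{m_0(X_1)/m(X_1|\lambda,\psi_*)\}$. Since $K$ is minimized on $F$, we have $E\nabla_z\ell(0,\psi_*)=0$. By (R3), $p^{-1}E\nabla^2_z\ell(0,\psi_*)$ is a fixed negative definite matrix. Put

$$
\Delta=p^{-1/2}+|\hat\psi-\psi_*|+p^{-1}|\nabla_z\ell(0,\psi_*)| .
$$

For a small fixed $\varepsilon$, let $\Omega_p$ be the event that $|\hat\psi-\psi_*|\le\varepsilon$ and that each of the averages

$$
\frac1p\sum_i B(x_i),\qquad \frac1p\nabla_z^2\ell(0,\psi_*),\qquad \frac1p\sum_i\log\frac{m(x_i|\lambda,\psi_*)}{m_0(x_i)}
$$

is within $\varepsilon$ of its mean, the last for all $\lambda$ in a finite $\varepsilon$-net of $\Lambda$. The assertions about $\Omega_p$ and $\Delta$ follow from the inequalities of Chebyshev and Markov and from the strong law.

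On $\Omega_p$, the average log likelihood ratio at $(\lambda,\hat\psi)$ is within $C_0\varepsilon$ of $-K(\lambda)$ for all $\lambda$, where $C_0$ does not depend on $\varepsilon$. Choose $\gamma$ so that $K\ge4\gamma$ outside the fixed neighborhood of $F$ contained in $N$, and then take $C_0\varepsilon\le\gamma/10$. The set $\{K\le\gamma\}$ has positive volume, and comparing it with $N^c$ gives (i). The density of $\Pi$ is at least $c\exp[-p\{K(\lambda)+\gamma/5\}]$, and a ball as in (ii) meets $\Lambda$ in volume at least $cp^{-3d}$. This gives (ii).

For (iii), let $\rho(dz)\propto e^{\ell(z,\hat\psi)}dz$ on $Z$. If $Z$ and $\varepsilon$ are small, the bound on third derivatives gives $\nabla_z^2\ell\le-cpI$ on $Z$, and the Poincaré bound follows. The divergence theorem gives $\int_Z\operatorname{div}(ze^{\ell})\,dz\ge0$, so that

$$
0\le r+\int z\cdot\nabla_z\ell\,d\rho\le r+Cp\Delta\int|z|\,d\rho-cp\int|z|^2d\rho .
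$$

Thus $\int|z|^2d\rho\le C\Delta^2$. Finally, the product of $g$ and the Jacobian of $\Xi$ is positive and Lipschitz, and at $(0,\xi,\psi_*)$ it is the density in (4). Normalizing and using (i) completes the proof. ∎

We apply the lemma also to the constant estimate $\psi_0$, intersect the two events and add the two variables $\Delta$, keeping the same notation. Put

$$
H(\lambda)=\pi_{\lambda,\hat\psi}(\cdot|x_k),
$$

let $H^0$ be the target density $\pi(\theta_k|\mathbf x,\psi_0)$, and let $\|\cdot\|_1$ be the norm of $L^1(d\theta)$. By (3), $\eta\mapsto\pi_\eta(\cdot|x)$ is Lipschitz in this norm with constant $B(x)$. Hence

$$
\|H(\Xi(z,\xi,\hat\psi))-\pi_\xi(\cdot|x_k)\|_1\le CB(x_k)(|z|+\Delta).\tag{8}
$$

Integrating with Lemma A.1, we find on $\Omega_p$ that $|\Pi(N_l)-\nu(F_l)|\le C\Delta$ and

$$
\|\Pi(H|N_l)-\bar\pi_l(\cdot|x_k)\|_1+\|\Pi(H)-\bar\pi(\cdot|x_k)\|_1+\|H^0-\pi^0(\cdot|x_k)\|_1\le CB(x_k)\Delta.\tag{9}
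$$

The lemma also shows that $\Pi$ converges weakly to $\nu$ in probability. By symmetry,

$$
E\{B(X_k)\Delta1_{\Omega_p}\}=E\Big\{\frac1p\sum_iB(X_i)\,\Delta1_{\Omega_p}\Big\}\le C\delta_p.\tag{10}
$$

Since $L_k\le2$, the event $\Omega_p^c$ contributes at most $C\delta_p$ to any risk.

### A.2 *Inequalities for the chain*

Fix the data, and give $(\lambda,\boldsymbol\theta)$ its joint posterior at $\hat\psi$. For bounded $u$, put $v(\boldsymbol\theta)=E\{u(\lambda)|\boldsymbol\theta\}$. The transition operator of the $\lambda$-chain is $Tu=E(v|\lambda)$. It is self-adjoint on $L^2(\Pi)$ with $0\le T\le1$ (Liu *et al.*, 1994), and

$$
\mathcal E(u):=\langle u,(1-T)u\rangle=E(u-v)^2=\min_{v'}E\{u(\lambda)-v'(\boldsymbol\theta)\}^2.\tag{11}
$$

Let $e(\lambda)=E\{(u-v)^2|\lambda\}$, so that $\Pi(e)=\mathcal E(u)$. Let $I_p(\lambda)$ be the average over $i$ of the Fisher information matrices for $\lambda$ of the densities $\pi_{\lambda,\hat\psi}(\cdot|x_i)$.

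**LEMMA A.2.** *The function $Tu$ is $C^1$, and for every vector $a$,*

$$
(u-Tu)^2\le e,\qquad (a\cdot\nabla Tu)^2\le p\,(a^TI_pa)\,e.\tag{12}
$$

*Proof.* The first bound is Jensen's inequality. Let $S=\sum_i\nabla_\lambda\log\pi_{\lambda,\hat\psi}(\theta_i|x_i)$. Given $\lambda$, this has mean zero and covariance $pI_p$. Condition (3) permits differentiation under the integral and makes the derivative continuous. Therefore $\nabla Tu=E\{(v-u(\lambda))S|\lambda\}$, and the Cauchy–Schwarz inequality gives the second bound. ∎

This Cramér–Rao argument transfers gradient inequalities to the chain. For other transfers of this kind, see Chen *et al.* (2022) and arXiv:2612.42881. The product argument in the next proof is also used by Wang, Chen and Chewi (2026).

**LEMMA A.3.** *On $\Omega_p$, for large $p$, bounded $u$ and $1\le t\le p$,*

$$
\sum_l\int_{N_l}\{u-\Pi(u|N_l)\}^2d\Pi\le Cp\,\mathcal E(u),\tag{13}
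$$

$$
\int_Nu^2d\Pi\le Ct\,\mathcal E(u)+C(p/t)^{(d-r)/2}\,\Pi(|u|)^2,\tag{14}
$$

$$
\operatorname{Var}_\Pi u\le e^{Cp}\mathcal E(u).\tag{15}
$$

*Proof.* Put $w=Tu$. Since $I_p\le CI$ on $\Omega_p$, (12) gives

$$
\Pi\{(u-w)^2\}\le\mathcal E(u),\qquad \Pi(|\nabla w|^2)\le Cp\,\mathcal E(u).
$$

Also $\Pi(|w|)\le\Pi(|u|)$. By Lemma A.1(iii), $\Pi(\cdot|N_l)$ is a bounded perturbation of $\rho\times\nu(\cdot|F_l)$, so its Poincaré constant is bounded. Applying this to $w$ gives (13).

For (14), let $\bar w(\xi)=\int w\,d\rho$ and write

$$
\int w^2\,d\rho\,d\nu=\int\operatorname{Var}_\rho w\,d\nu+\int\bar w^2d\nu .
$$

Use the Poincaré inequality for $\rho$ in the first term, and Nash's inequality on $F$ with $s=t/p$ in the second.

Finally, the density of $\Pi$ varies by a factor of at most $e^{Cp}$ on the convex set $\Lambda$. Its Poincaré constant is therefore at most $e^{Cp}$, which gives (15). ∎

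The next lemma uses the standard perturbed-operator method (compare Lezaud, 1998), in a form that needs no global spectral gap.

**LEMMA A.4.** *Let $A_l$ be disjoint sets, and let $\tau\ge1$ satisfy*

$$
\sum_l\int_{A_l}\{u-\Pi(u|A_l)\}^2d\Pi\le\tau\mathcal E(u)
$$

*for all bounded $u$. Put $H^\circ=\sum_l\{H-\Pi(H|A_l)\}1_{A_l}$ and $Y=\|M^{-1}\sum_jH^\circ(\lambda^{(j)})\|_1$. In equilibrium, for every $n\ge1$,*

$$
E(Y^n|\mathbf x)^{1/n}\le CB(x_k)\sqrt{n\tau/M}.\tag{16}
$$

*Proof.* Let $|h|\le1$, let $h$ vanish outside $\bigcup A_l$, and let $h$ have mean zero on each $A_l$. If $\Pi(u^2)=1$ and $u_l=\Pi(u|A_l)$, then

$$
|\Pi(hu^2)|=\Big|\sum_l\int_{A_l}h(u-u_l)(u+u_l)\,d\Pi\Big|\le2\sqrt{\tau\mathcal E(u)} .
$$

By Jensen's inequality in the denominator, the positive operator $V=e^{th/2}Te^{th/2}$ has norm

$$
\sup_{\Pi(u^2)=1}\frac{1-\mathcal E(u)}{\Pi(e^{-th}u^2)}\le\sup_u\exp\{2|t|\sqrt{\tau\mathcal E(u)}-\mathcal E(u)\}\le e^{\tau t^2}.
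$$

Hoeffding's lemma gives $\Pi(e^{th})\le e^{t^2/2}$. Consequently

$$
E\Big[\exp\Big\{t\sum_jh(\lambda^{(j)})\Big\}\Big|\mathbf x\Big]=\langle e^{th/2},V^{M-1}e^{th/2}\rangle\le e^{M\tau t^2},
$$

so the average of the $h(\lambda^{(j)})$ has $L^n$ norm at most $C\sqrt{n\tau/M}$. For each $\theta$, apply this to $H^\circ(\cdot)(\theta)/\sup_\eta\pi_\eta(\theta|x_k)$. Minkowski's integral inequality and (3) then give (16). ∎

### A.3 *Proof of Theorem 1*

*Upper bounds.* In type I, $E(L_k|\mathbf x)\le\Pi(\|H-H^0\|_1)\le CB(x_k)\Delta$ on $\Omega_p$, by (8), (9) and Lemma A.1.

In types I and II, take $A_l=N_l$ and $\tau=Cp$ in Lemma A.4, as (13) allows. By (9),

$$
L_k\le Y+\frac2M\sum_{j=1}^M1\{\lambda^{(j)}\notin N\}+CB(x_k)\Delta.\tag{17}
$$

With (16) and Lemma A.1(i), this gives

$$
E(L_k^4|\mathbf x)^{1/4}\le CB(x_k)(\sqrt{p/M}+\Delta).\tag{18}
$$

In types I–III we may instead use the single set $A_1=\Lambda$, with $\tau=e^{Cp}$ from (15). Then

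$$
L_k\le Y+CB(x_k)\Delta,\qquad E(Y^n|\mathbf x)^{1/n}\le CB(x_k)\sqrt{ne^{Cp}/M}.\tag{19}
$$

Taking expectations and using (10) proves all the upper bounds.

*Type IV.* Jensen's inequality gives $E(L_k|\mathbf x)\ge\|\Pi(H)-H^0\|_1$. By (9) and (10), $R_{p,M}\ge\|\bar\pi-\pi^0\|-C\delta_p$.

For the remaining bounds, associate with a bounded, possibly vector-valued, function $b(\theta,x)$ the quantities

$$
\bar b=\frac1p\sum_ib(\theta_i,x_i),\qquad \beta_p(\lambda)=E(\bar b|\lambda,\mathbf x),\qquad \beta(\lambda)=E\int b(\theta,X_1)\,\pi_{\lambda,\psi_*}(\theta|X_1)\,d\theta.\tag{20}
$$

The function $\beta$ is $C^1$, and $\beta_p\to\beta$ uniformly in probability.

*Type II.* By (C), there is a scalar $b$ with $|b|\le1$ for which $\beta$ is not constant on $F$. Then $\sigma_p^2=\operatorname{Var}_\Pi\beta_p$ converges in probability to $\operatorname{Var}_\nu\beta>0$. Taking $v'=\bar b$ in (11) shows that $\mathcal E(\beta_p)\le1/p$.

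Since $0\le T\le1$, we have $1-T^j\le j(1-T)$. The lag-$j$ autocovariance of $\beta_p$ is therefore nonnegative and at least $\sigma_p^2-j/p$. Retaining only the lags up to $p\sigma_p^2/2$ gives

$$
\operatorname{Var}\Big\{\frac1M\sum_j\beta_p(\lambda^{(j)})\Big|\mathbf x\Big\}\ge\frac{\sigma_p^2}{2}\min\Big\{1,\frac{p\sigma_p^2}{2M}\Big\}.\tag{21}
$$

Let $\bar L=p^{-1}\sum_kL_k$, so that $E\bar L=R_{p,M}$ by symmetry. Integrating the densities in (2) against $b(\cdot,x_k)$ and averaging over $k$ shows that the average in (21) is within $\bar L$ of a function of the data alone. Hence $E(\bar L^2|\mathbf x)$ is at least the variance in (21).

Put $a=\min\{1,\sqrt{p/M}\}$. On an event of probability tending to one, $E(\bar L^2|\mathbf x)\ge ca^2$. Also $E(\bar L^4|\mathbf x)\le C(a+\Delta)^4$ there, by (18) and $\bar L\le2$. Hölder's inequality gives

$$
E(\bar L|\mathbf x)\ge\frac{E(\bar L^2|\mathbf x)^{3/2}}{E(\bar L^4|\mathbf x)^{1/2}}\ge\frac{ca^3}{(a+\Delta)^2}\ge c(a-2\Delta).
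$$

Taking expectations over that event proves the lower bound in (5).

*Type III.* By (C) and compactness, choose a vector $b$ and $\varepsilon>0$ so that the sets $\beta(F_l)$ are at mutual distances of at least $5\varepsilon$. Take $Z$ so small that, with probability tending to one, each $\beta_p(N_l)$ lies within $\varepsilon$ of $\beta(F_l)$.

Hoeffding's inequality, applied given $\lambda$, shows that $|\bar b-\beta_p(\lambda)|>\varepsilon$ has posterior probability at most $Ce^{-cp}$. Both $(\lambda^{(j)},\boldsymbol\theta^{(j+1)})$ and $(\lambda^{(j+1)},\boldsymbol\theta^{(j+1)})$ have the posterior distribution. Thus a sweep changes $\beta_p$ by more than $2\varepsilon$ with probability at most $Ce^{-cp}$. With Lemma A.1(i), this shows that the whole run stays in one tube, except with probability $CMe^{-cp}$.

Apply Jensen's inequality on each event $\{\lambda^{(1)}\in N_l\}$. In the $j$th term of the average, replace this event by $\{\lambda^{(j)}\in N_l\}$. The result is

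$$
E(L_k|\mathbf x)\ge\sum_l\Pi(N_l)\,\|\Pi(H|N_l)-H^0\|_1-CMe^{-cp}.
$$

By (9), $R_{p,M}\ge\sum_l\nu(F_l)\|\bar\pi_l-\pi^0\|-o(1)$ uniformly for $M\le e^{cp/2}$. The sum is positive in type III. ∎

### A.4 *Proof of Theorem 2*

We prove convergence of resolvents by two variational inequalities. This is the method of Mosco convergence on varying spaces (Kuwae and Shioya, 2003); Zanella *et al.* (2017) apply Mosco convergence to Metropolis algorithms. The argument below is self-contained.

Passing to subsequences, we may assume that $\hat\psi\to\psi_*$ almost surely. Fix a data sequence for which $\Omega_p$ holds eventually, $\Delta\to0$, and the countably many uniform strong laws used below hold. Each of these laws concerns a continuous family with a compact index set and an integrable envelope. In particular, $\Pi\to\nu$ weakly, and $I_p$ converges uniformly to a continuous matrix function whose restriction to the tangent spaces of $F$ is $J$.

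For $h\in C(\Lambda)$ and $\alpha>0$, put

$$
\Gamma_p=\langle h,\{\alpha+p(1-T)\}^{-1}h\rangle=\sup_u\{\Pi(2hu-\alpha u^2)-p\mathcal E(u)\},
$$

$$
\Gamma=\sup_{w\in C^1(F)}\{\nu(2hw-\alpha w^2)-\mathcal D(w)\}.
$$

*Step 1: $\limsup\Gamma_p\le\Gamma$.* The maximizer $u_p=\{\alpha+p(1-T)\}^{-1}h$ satisfies $|u_p|\le\sup|h|/\alpha$ and $p\mathcal E(u_p)\le C$. Define

$$
w_z(\xi)=Tu_p(\Xi(z,\xi,\hat\psi)).
$$

In this step, $o(1)$ denotes a term that vanishes as $p\to\infty$ and then $\varepsilon\to0$.

For $|z|\le\varepsilon$, the pullback of $I_p$ by $\Xi(z,\cdot,\hat\psi)$ is at most $\{1+o(1)\}J$. On the same set the density in Lemma A.1(iii) is $1+o(1)$, and $\rho(|z|\le\varepsilon)\to1$. The second bound in (12) therefore gives

$$
\int_{|z|\le\varepsilon}\mathcal D(w_z)\,\rho(dz)\le p\mathcal E(u_p)+o(1).
$$

The first bound gives $\Pi\{(u_p-Tu_p)^2\}\le C/p$. All the functions involved are uniformly bounded, so

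$$
\Gamma_p\le\int_{|z|\le\varepsilon}\{\nu(2hw_z-\alpha w_z^2)-\mathcal D(w_z)\}\,\rho(dz)+o(1)\le\Gamma+o(1).
$$

*Step 2: $\liminf\Gamma_p\ge\Gamma$.* We construct a nearly efficient estimator of $w(\xi)$ from the complete data and use it in (11). Write $E_\xi$ for expectation under $\pi_\xi(\theta|x)m_0(x)$, and put $s_\xi=\nabla_\lambda\log\pi_\xi$.

First choose a bounded vector $b^0$ whose mean $\beta^0$, defined as in (20), embeds $F$. To see that this is possible, note that positivity of $J$ supplies, at each point, finitely many bounded functions whose means have injective derivative on the tangent space. These means are injective near that point, and finitely many such neighborhoods cover $F$. The pairs of points not contained in a common neighborhood form a compact set, and by (C) finitely many further functions separate them.

The embedding extends to a neighborhood of $F$ in the smooth manifold $\tilde F=\{\phi(\cdot,\psi_*)=0\}$. Extend its inverse by a partition of unity and project onto $\tilde F$. This gives a $C^1$ map $\kappa$ from a neighborhood of $\beta^0(F)$ into $\tilde F$, with $\kappa(\beta^0(\xi))=\xi$ on $F$.

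Now take $w$ from a countable dense subset of $C^1(F)$, extended to a neighborhood of $F$, and take a rational $\varepsilon>0$. Put $\zeta_\xi=s_\xi\cdot\operatorname{grad}_Jw(\xi)$. Then

$$
E_\xi\zeta_\xi^2=|dw|_J^2,\qquad E_\xi(\zeta_\xi\,a\cdot s_\xi)=dw(a)
$$

for tangent $a$. Approximate $\zeta_\xi$ in mean square by a bounded function. By (3) and dominated convergence, the approximation persists for nearby $\xi$. A finite smooth partition of unity $\chi$ therefore gives a bounded vector $b$ with

$$
E_\xi\{\chi(\xi)\cdot b-\zeta_\xi\}^2\le\varepsilon^2\qquad(\xi\in F).
$$

Since $d\beta(a)=E_\xi(b\,a\cdot s_\xi)$, it follows that $|dw-\chi\cdot d\beta|_J\le\varepsilon$ on $F$. Define

$$
G(y^0,y)=w(\kappa(y^0))+\chi(\kappa(y^0))\cdot\{y-\beta(\kappa(y^0))\}
$$

near the compact set $(\beta^0,\beta)(F)$, and extend it to a compactly supported $C^1$ function.

At $(\beta^0(\xi),\beta(\xi))$, the value of $G$ is $w(\xi)$. Its $y$-derivative is $\chi(\xi)$, and its $y^0$-derivative is $(dw-\chi\cdot d\beta)\,d\kappa$. Hence $\nabla G\cdot(b^0,b)$ is within $C\varepsilon$ of $\zeta_\xi$ in root mean square, where $C$ depends on $b^0$ and $\kappa$ but not on $\varepsilon$.

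Take $u_p=G(\beta^0_p,\beta_p)$ and $v'=G(\bar b^0,\bar b)$ in (11). Given $\lambda$, the difference between the two arguments is an average of independent, bounded, centered vectors, so its fourth moment is $O(p^{-2})$. As $\nabla G$ is uniformly continuous,

$$
pE\{(u_p-v')^2|\lambda\}=\nabla G^T\Sigma_p(\lambda)\nabla G+o(1)
$$

uniformly in $\lambda$. Here $\nabla G$ is evaluated at $(\beta^0_p,\beta_p)$, and $\Sigma_p$ is the average conditional covariance of $(b^0,b)$. The matrix $\Sigma_p$ converges uniformly to a continuous limit, which at $\xi\in F$ is at most the second-moment matrix of $(b^0,b)$ under $E_\xi$. Consequently

$$
\limsup p\mathcal E(u_p)\le\int(|dw|_J+C\varepsilon)^2d\nu .
$$

Moreover, $u_p$ converges uniformly to a continuous function equal to $w$ on $F$. Letting $\varepsilon\to0$ and taking the supremum over $w$ completes the step.

*Step 3: the process.* Steps 1 and 2 say that the Stieltjes transform of the spectral measure of $h$ for $p(1-T)$ converges to the corresponding transform for $\mathcal D$. The total masses converge as well, so the spectral measures converge weakly.

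Let $(P_s)$ be the semigroup of the diffusion, and let $j_p/p\to s>0$. Then $(1-y/p)^{j_p}-e^{-sy}\to0$ uniformly for $y\in[0,p]$. By polarization,

$$
\Pi(h'\,T^{j_p}h)\to\nu(h'\,P_sh)\qquad(h,h'\in C(\Lambda)).
$$

Applying this also with $2j_p$ gives $\Pi\{(T^{j_p}h-h')^2\}\to\nu\{(P_sh-h')^2\}$. Continuous functions are dense in $L^2(\nu)$. In the expectation of a product of continuous functions at successive times, we can therefore replace the last conditional expectation by a continuous function, with arbitrarily small error for both the chain and the diffusion. Induction on the number of times proves convergence of the finite-dimensional distributions.

*Step 4: the risk.* Let $\mu_M$ be the empirical measure of $\lambda^{(1)},\dots,\lambda^{(M)}$. Step 3 and dominated convergence give convergence of all joint moments of the variables $\mu_M(h)$, $h\in C(\Lambda)$. Thus $\mu_M$ converges in distribution to $t^{-1}\int_0^t\delta_{\xi_s}ds$.

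The functional $\Phi(\mu)=\|\int\pi_{\lambda,\psi_*}\,\mu(d\lambda)-\pi^0\|$ is bounded and weakly continuous. By (9), the Lipschitz bound in $\psi$, and the uniform strong law over the compact set of probability measures on $\Lambda$, we have $\bar L=\Phi(\mu_M)+o(1)$ uniformly over paths. Hence $E(\bar L|\mathbf x)$ converges to the right side of (7), and bounded convergence finishes the proof. ∎

### A.5 *Proof of Theorem 3*

Work on $\Omega_p$. Let $A$ be the ball of radius $p^{-3}$ about $\lambda^{(0)}$. Changing the start within $A$ changes the law of $\boldsymbol\theta^{(1)}$ by at most $p^{-3}\sum B(x_i)\le Cp^{-2}$ in total variation. At this cost we may start from $\Pi(\cdot|A)$.

The density of $\lambda^{(j)}$ with respect to $\Pi$ is then $u_j=T^j1_A/\Pi(A)$, which is bounded by $W=1/\Pi(A)$. The numbers $y_j=\Pi(u_j^2)$ satisfy

$$
y_j-y_{j+1}=\langle u_j,(1-T^2)u_j\rangle\ge\mathcal E(u_j).
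$$

(a) Suppose that the start is within $\varepsilon_0$ of $F$. By Lemma A.1, $W^2\Pi(N^c)\le1$ for large $p$. Thus (14) gives

$$
y_j\le Ct(y_j-y_{j+1})+D(t),\qquad D(t)=C(p/t)^{(d-r)/2},\qquad 1\le t\le p .
$$

We iterate this in the manner of Nash (see Diaconis and Saloff-Coste, 1996). While $y_j\ge2D(t)$, we have $y_{j+1}\le\{1-1/(2Ct)\}y_j$. Taking $t=1$, the sequence falls below $2D(1)$ within $C(1+\log W)\le Cp$ steps. It then passes from $2D(t)$ to $2D(2t)$ within $Ct$ steps. Summing over dyadic $t\le p$ gives $y_{j_0}\le C$ for some $j_0\le Cp$.

From time $j_0$ onward, the law of the path has a density with bounded second moment relative to the equilibrium law. The first $j_0$ terms contribute at most $2j_0/M$ to $L_k$. For $M\ge2j_0$, the Cauchy–Schwarz inequality and (18) bound the conditional mean of the rest by $CB(x_k)(\sqrt{p/M}+\Delta)$. For $M<2j_0$ the bound is trivial. Now use (10).

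(b) With probability tending to one, the start is within $\varepsilon_0$ of $F$. Each $\lambda^{(j)}$ then lies outside $N$ with probability at most $W\Pi(N^c)\to0$. By (8) and (9), $\limsup R_{p,M_p}$ is at most a fixed multiple of the radius of $Z$, which can be taken arbitrarily small.

(c) For any start, $W\le e^{Cp}$. By (15), $y_j-1\le W^2(1-e^{-Cp})^j$, so $y_{j_0}\le2$ for some $j_0\le e^{C'p}$. Argue as in (a), with (19) in place of (18).

(d) Fix a data sequence for which $\Omega_p$ holds eventually and $\Delta\to0$. Optimizing over $n$ in (16) gives the equilibrium bound

$$
P(Y>\varepsilon|\mathbf x)\le C\exp\Big\{-\frac{c\,\varepsilon^2M}{\tau B(x_k)^2}\Big\}.
$$

Markov's inequality and Lemma A.1(i) bound the middle term of (17). After the same Cauchy–Schwarz step as in (a), we obtain for large $p$

$$
P(L_k>\varepsilon|\mathbf x)\le Cp^{-2}+C'e^{-c'p}+C'e^{-c'M/\tau},
$$

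where $c'$ and $C'$ may depend on $\varepsilon$ and $x_k$. Here $\tau=Cp$ if we use (17), and $\tau=e^{Cp}$ if we use (19). The bound is summable under the stated conditions, and the Borel–Cantelli lemma applies. ∎

### A.6 *Proof of Corollary 1*

Conditioned on $\Lambda_n$, both posteriors are covered by Lemma A.1 and converge weakly to the same measure $\nu_n$. For $n'>n$, (R2) shows that $\nu_{n'}$ gives no mass to the boundary of $\Lambda_n$, so $\nu_n=\nu_{n'}(\cdot|\Lambda_n)$. The tightness assumption gives $\inf_{n'>n}\nu_{n'}(\Lambda_n)\to1$. Hence $\nu_n=\nu(\cdot|\Lambda_n)$ for a probability measure $\nu$ on $F$.

Since $F$ is a connected manifold, the component of $F\cap\Lambda_n$ containing $\lambda_0$ increases to $F$. Given $\varepsilon>0$, fix $n$ so that, for large $p$, each posterior puts expected mass at most $\varepsilon$ outside its tube about this component.

Inequality (12) is pointwise in $\lambda$, and the proof of (13) uses it only inside the tube. Thus (13) holds for this tube and the unrestricted chain, with a constant depending on $n$. Lemma A.4 and the decomposition (17) give $\limsup R_{p,M_p}\le C\varepsilon$ when $M_p/p\to\infty$, where $C$ is an absolute constant.

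Conversely, (21) does not use compactness, and

$$
\sigma_p^2\ge\Pi(\Lambda_n)\operatorname{Var}_{\Pi(\cdot|\Lambda_n)}\beta_p .
$$

For a large fixed $n$, the right side is bounded away from zero with probability at least $1/2$. Therefore $R_{p,M}\ge\frac12E\bar L^2\ge c\min\{1,p/M\}$ for large $p$. ∎

### A.7 *Proof of Proposition 1*

We use two published results. The ring of germs of real-analytic functions along a compact polytope is Noetherian (Frisch, 1967). For a $C^\infty$ map, the image of the set where the rank is less than $n$ has $n$-dimensional Hausdorff measure zero (Federer, 1969, Theorem 3.4.3).

Apply the first result to the functions $\int t(x)\{m(x|\eta)-m(x|\eta')\}\,dx$ of $(\eta,\eta')$. It gives a bounded vector $t$ such that $\mu(\eta)=\int t(x)m(x|\eta)\,dx$ determines $m(\cdot|\eta)$ on a convex neighborhood of $\Lambda\times\Psi$.

The analytic map $Q(\eta)=(\mu(\eta),\psi)$ attains its maximal rank, say $n=r+q$, outside a Lebesgue null set. By the constant rank theorem, the set of maximal rank is covered by countably many open sets, on each of which $Q$ is a submersion onto an $n$-dimensional analytic manifold $Y_j$.

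Call a value $y$ exceptional if either of the following holds.

1. It is the image of a point $(\lambda,\psi)$ at which $Q$ has rank less than $n$ when $\lambda$ is restricted to its smallest face.
2. It lies in two of the $Y_j$ whose germs at $y$ differ.

Values of the first kind are null for $n$-dimensional Hausdorff measure, by the second cited result. For the second kind, $Y_{j'}$ is locally the zero set of analytic functions. On a connected piece of $Y_j$, these functions either have a null common zero set or vanish identically. In the latter case the germs agree, since the dimensions are equal. The exceptional values are thus null, and so their preimage under $Q$ is Lebesgue null.

Suppose that $y=Q(\lambda_0,\psi_0)$ is not exceptional. By compactness, $Q$ maps a neighborhood of $F_{\psi_0}\times\{\psi_0\}$ into a single manifold $Y$. The projection of $Y$ onto $\psi$ is a submersion. We may therefore choose $r$ components $\phi$ of $\mu-\mu(\lambda_0,\psi_0)$ so that $(\phi,\psi)$ are coordinates on $Y$ near $y$.

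After shrinking the neighborhood, (R1) holds. Condition (R2) holds because $y$ is not of the first kind. At $\psi_0$, the Kullback–Leibler divergence is locally a $C^2$ function of $\phi$, and by Pinsker's inequality it is at least $c|\phi|^2$. Its Hessian in $\lambda$ therefore has rank exactly $r$ on the ridge, which is (R3). ∎

## REFERENCES

ARXIV:2612.42881. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. Preprint.

ASCOLANI, F. AND ZANELLA, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics* **52**, 869–894.

BAKRY, D., GENTIL, I. AND LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

BESKOS, A., ROBERTS, G., THIERY, A. AND PILLAI, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Annals of Applied Probability* **28**, 2966–3001.

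BRASCAMP, H. J. AND LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22**, 366–389.

CASELLA, G. (2001). Empirical Bayes Gibbs sampling. *Biostatistics* **2**, 485–500.

CHEN, Y., CHEWI, S., SALIM, A. AND WIBISONO, A. (2022). Improved analysis for a proximal algorithm for sampling. *Proceedings of the 35th Conference on Learning Theory*.

DIACONIS, P. AND SALOFF-COSTE, L. (1996). Nash inequalities for finite Markov chains. *Journal of Theoretical Probability* **9**, 459–510.

DOSS, H. AND PARK, Y. (2018). An MCMC approach to empirical Bayes inference and Bayesian sensitivity analysis via empirical processes. *Annals of Statistics* **46**, 1630–1663.

FEDERER, H. (1969). *Geometric Measure Theory*. New York: Springer.

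FRISCH, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae* **4**, 118–138.

GELFAND, A. E. AND SAHU, S. K. (1999). Identifiability, improper priors, and Gibbs sampling for generalized linear models. *Journal of the American Statistical Association* **94**, 247–253.

GUSTAFSON, P. (2005). On model expansion, model contraction, identifiability and prior information: two illustrative scenarios involving mismeasured variables. *Statistical Science* **20**, 111–140.

KAMATANI, K. (2011). Weak consistency of Markov chain Monte Carlo methods. arXiv:1103.5679.

KAMATANI, K. (2014). Local consistency of Markov chain Monte Carlo methods. *Annals of the Institute of Statistical Mathematics* **66**, 63–74.

KUWAE, K. AND SHIOYA, T. (2003). Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Communications in Analysis and Geometry* **11**, 599–673.

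LEZAUD, P. (1998). Chernoff-type bound for finite Markov chains. *Annals of Applied Probability* **8**, 849–867.

LIU, J. S., WONG, W. H. AND KONG, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

PETRONE, S., ROUSSEAU, J. AND SCRICCIOLO, C. (2014). Bayes and empirical Bayes: do they merge? *Biometrika* **101**, 285–302.

POIRIER, D. J. (1998). Revising beliefs in nonidentified models. *Econometric Theory* **14**, 483–509.

RIZZELLI, S., ROUSSEAU, J. AND PETRONE, S. (2024). Empirical Bayes in Bayesian learning: understanding a common practice. arXiv:2402.19036.

WANG, R., CHEN, X. AND CHEWI, S. (2026). Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369.

WANG, X., HAN, D. AND LI, M. Y. (2026). MCMC methods for parameter inference in structurally nonidentifiable models. arXiv:2607.13243.

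ZANELLA, G., BÉDARD, M. AND KENDALL, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Processes and their Applications* **127**, 4053–4082.
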